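\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Temporal Fair Division of Chores with a Bounded Cost Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider indivisible chores with additive costs that arrive in a known order and are assigned irrevocably. Teh (2026) and Chen (2026) showed that, with three or more agents, no multiplicative relaxation of envy-freeness up to one chore (EF1) can be guaranteed after every arrival. Their instances use costs of very different sizes. We ask how large the required factor can be when each agent's costs lie within a factor $\rho$ of one another. Assigning the chores cyclically gives the factor $\rho$, and no deterministic online algorithm guarantees less than $\sqrt\rho$.

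For three agents, we show that the answer is $\Theta(\rho^{1/4})$. The lower bound $\rho^{1/4}/5$ holds for every number $n\ge3$ of agents. For every $n$, we also give a polynomial-time algorithm with factor $O(n\rho^{1/3})$. For fixed $n\ge4$, this leaves the exponent between $1/4$ and $1/3$. The same proofs give a threshold in the number of distinct costs. For three agents, four cost values per agent guarantee a constant factor, however far apart the values are, whereas five values guarantee no bounded factor. For $n$ agents, three values per agent guarantee a factor $O(n)$.
\end{abstract}

\section{Introduction}

When a team works through a fixed list of duties, its members compare their burdens long before the list is finished. \emph{Temporal EF1} (TEF1) models this concern \citep{HeEtAl2019,ElkindEtAl2025}. It applies envy-freeness up to one chore \citep{LiptonEtAl2004,Budish2011,AzizEtAl2022} to every prefix of the list: after discarding her most costly chore, each agent should find her bundle no more costly than anyone else's. The \emph{temporal EF1 factor} of an allocation is the least $\alpha\ge1$ for which all these inequalities hold up to the factor $\alpha$. We work in the informed model, where the whole list is known at the outset.

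Two agents can always achieve the factor $1$ \citep{ElkindEtAl2025}. For three or more agents, \citet{Teh2026} described two extremes. If all costs are nearly equal, exact TEF1 may be impossible, but a cyclic assignment has factor close to $1$. If costs may be arbitrarily far apart, the optimal factor is unbounded, as \citet{Chen2026} also proved.

Most lists of duties lie between these extremes. A long job may take a hundred times as long as a short one, but not arbitrarily longer. Suppose that each agent's costs lie within a factor $\rho$ of one another, and let $\alpha_n(\rho)$ be the worst optimal factor over all such instances with $n$ agents. How fast does $\alpha_n(\rho)$ grow?

The cyclic assignment gives $\alpha_n(\rho)\le\rho$. Teh's three-agent instances give $\alpha_3(\rho)=\Omega(\rho^{1/7})$. His instances for $n$ agents use $\Theta(\log n)$ powers of a common base, so the exponent they provide tends to zero as $n$ grows.

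A small example shows where simple rules stop. Two agents face a first chore of cost $\sqrt\rho$ to both. The second chore costs $1$ to the recipient of the first and $\rho$ to the other agent, who must take it. The third costs $\rho$ to both. Whoever takes it, the factor is $\sqrt\rho$. Thus a rule with an exponent below $1/2$ must choose early recipients according to chores that have not yet arrived.

\subsection{Our Results}

We determine $\alpha_3(\rho)$ up to a constant factor, and we show that the exponent lies in $[1/4,1/3]$ for every fixed $n\ge3$. All upper bounds are independent of the number of chores and are attained in polynomial time. Table~\ref{tab:summary} lists the results.

\paragraph{A lower bound that does not weaken with more agents.}
Section~\ref{sec:lower} proves $\alpha_n(\rho)\ge\rho^{1/4}/5$ for every $n\ge3$, using only five cost values.

\paragraph{A matching upper bound for three agents.}
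Section~\ref{sec:three} proves $\alpha_3(\rho)=O(\rho^{1/4})$. The argument also shows that three agents with at most four cost values each can always achieve an absolute constant factor. Hence five is exactly the number of values at which the optimal factor becomes unbounded for three agents.

\paragraph{A cube-root bound for any number of agents.}
Section~\ref{sec:general} proves $\alpha_n(\rho)\le(2n+O(\log n))\rho^{1/3}$. Deterministic online algorithms cannot guarantee less than $\sqrt\rho$, so for each fixed $n$, foresight improves the guarantee by a power of $\rho$. We do not determine the exact exponent for $n\ge4$.

\begin{table}[t]
\caption{The worst-case optimal temporal EF1 factor.}
\label{tab:summary}
\centering\small
\begin{tabular}{@{}lcll@{}}
\toprule
Restriction on each agent's costs & $n$ & Factor & Ref.\\
\midrule
Ratio at most $\rho$ & $\ge3$ & at least $\rho^{1/4}/5$ & Thm.~\ref{thm:lower}\\
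Ratio at most $\rho$ & $3$ & $\Theta(\rho^{1/4})$ & Cor.~\ref{cor:three}\\
Ratio at most $\rho$ & any & $O(n\rho^{1/3})$ & Thm.~\ref{thm:general}\\
\midrule
At most three values & any & $O(n)$ & Thm.~\ref{thm:general}\\
At most four values & $3$ & $O(1)$ & Cor.~\ref{cor:three}\\
At most five values & $\ge3$ & unbounded & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

The main text states the theorems and outlines the arguments. The appendices contain the complete proofs.

\subsection{Related Work}

\paragraph{Temporal fair division.}
\citet{HeEtAl2019} introduced the informed model for goods. \citet{ElkindEtAl2025} extended it to chores, and \citet{CooksonEtAl2025} and \citet{ChoiLiTeh2026} studied further fairness requirements and tractable cases. The closest works are those of \citet{Teh2026} and \citet{Chen2026}. Both prove unboundedness by comparing an agent's second-largest own cost with her largest cost in another bundle, and we use this comparison throughout. The first chores of our lower-bound instance are adapted from Teh's nine-chore instance. Both papers reach more than three agents by placing several three-agent blocks on separate cost scales, which our construction avoids. For goods, Chen obtains a $1/(n-1)$ approximation of TEF1 with no restriction on the values, so the unbounded growth in $\rho$ is specific to chores.

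\paragraph{Few values and bounded ratios.}
Rounding bounded values to a few levels has been used in online fair division by \citet{AmanatidisEtAl2025} and by \citet{AmanatidisEtAl2026}. The former treat goods. The positive results of the latter use a buffer that reorders arrivals, which our model forbids. Their Theorem~3.1, which they attribute to Wang and Wei, is the two-agent online lower bound $\sqrt\rho$ illustrated above. \citet{SongEtAl2025} give online maximin share guarantees for chores in terms of the cost ratio and the number of cost values.

\paragraph{Techniques.}
We order agents along an acyclic envy relation, in the manner of \citet{LiptonEtAl2004}. Naming a recipient only after later arrivals have been inspected is a feature of the two-agent algorithm of \citet{HeEtAl2019}. Lemma~\ref{lem:balance} is a standard exponential-potential argument, of the kind applied to envy by \citet{BenadeEtAl2018}.

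\section{Model and Preliminaries}
\label{sec:model}

There are $n\ge2$ agents and a list $c_1,\dots,c_m$ of chores. Agent $i$ has a nonnegative additive cost function $d_i$. An allocation names a recipient for every chore, and $A_i^t$ is the set of chores among the first $t$ that go to $i$. The \emph{residual} $R_i(A^t)$ is $d_i(A_i^t)$ minus the largest cost to $i$ of a chore in $A_i^t$; it is zero for an empty bundle. An allocation is \emph{$\alpha$-TEF1} if
\[
 R_i(A^t)\le\alpha\, d_i(A_j^t)\qquad\text{for all $t$ and all $i\ne j$.}
\]
Let $\alpha^*$ be the least $\alpha\ge1$ for which such an allocation exists. Scaling one agent's costs does not affect these inequalities. We therefore define $\alpha_n(\rho)$ as the supremum of $\alpha^*$ over all $n$-agent instances with costs in $[1,\rho]$.

One definition covers both a bounded ratio and a bounded number of values.

\begin{definition}[Levels]
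An instance has \emph{$k$ levels of width $h\ge1$} if each agent $i$ assigns each chore $c$ a level $\ell_i(c)\in\{1,\dots,k\}$ such that $\ell_i(c)\le\ell_i(c')$ implies $d_i(c)\le h\,d_i(c')$.
\end{definition}

An instance with at most $k$ cost values per agent has $k$ levels of width $1$. An instance with costs in $[1,\rho]$ has $k$ levels of width $\rho^{1/k}$: let $\ell_i(c)$ be the least $\ell\ge1$ with $d_i(c)^k\le\rho^\ell$. Our algorithms take the levels as input.

For a partial allocation $A$, put
\[
 \lambda_{ij}=\max\bigl(\{\ell_i(c):c\in A_j\}\cup\{0\}\bigr),
 \qquad \kappa_i=\min_{j\ne i}\lambda_{ij}.
\]
We call $\kappa_i$ the \emph{clearance} of agent $i$. These numbers never decrease as chores are assigned, and
\begin{equation}\label{eq:clear}
 \ell_i(c)\le\kappa_i\quad\Longrightarrow\quad d_i(c)\le h\,d_i(A_j)\ \text{ for all }j\ne i.
\end{equation}
A partial allocation is \emph{safe} if each agent owns at most one chore whose level exceeds her clearance. When the levels are far apart and the bundles are small, safety is necessary for a small factor. It is not sufficient, because many chores below the clearance can add up.

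\section{Five Cost Values Force a Large Factor}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $n\ge3$ and $\rho>1$, some $n$-agent instance with costs in $\{1,\rho^{1/4},\rho^{1/2},\rho^{3/4},\rho\}$ has $\alpha^*\ge\rho^{1/4}/5$.
\end{theorem}

Table~\ref{tab:lower} shows the instance. It has two agents $u,v$ and a set $W$ of $n-2$ identical agents.

\begin{table}[t]
\caption{Levels in the instance of Theorem~\ref{thm:lower}. Level $\ell$ means cost $\eta^{\ell-1}$, where $\eta=\rho^{1/4}$. Chores arrive from left to right.}
\label{tab:lower}
\centering
\begin{tabular}{c|cccc|cccc|c}
\toprule
 & \multicolumn{4}{c|}{early} & \multicolumn{4}{c|}{late} & tail\\
 & $z$ & $y$ & $x$ & $b$ & $f$ & $g$ & $r$ & $s$ & \\
copies & $n-2$ & 1 & 1 & 1 & 1 & 1 & $n-2$ & 1 & $n(\lceil\eta\rceil+1)$\\
\midrule
$u$ & 4 & 2 & 1 & 3 & 5 & 4 & 5 & 5 & 5\\
$v$ & 2 & 3 & 1 & 3 & 4 & 5 & 5 & 5 & 5\\
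$W$ & 2 & 1 & 2 & 2 & 5 & 5 & 3 & 4 & 5\\
\bottomrule
\end{tabular}
\end{table}

Each late chore has a natural recipient: $f$ is below the top level only for $v$, $g$ only for $u$, and $r,s$ only for $W$. The early chores make it unsafe to give both $f$ and $g$ to their natural recipients. Every other safe choice leaves a set of agents who each own a top-level chore but see none in the bundle of some other member. These agents cannot take a tail chore without a large ratio. If they take none, the tail overloads the remaining agents. Appendix~\ref{app:lower} gives the proof.

\section{The Exact Exponent for Three Agents}
\label{sec:three}

For three agents, the fifth level in Table~\ref{tab:lower} is indispensable.

\begin{theorem}\label{thm:three}
There is an absolute constant $C$ such that every three-agent instance with four levels of width $h$ admits a $Ch$-TEF1 allocation. It can be computed in polynomial time.
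\end{theorem}

Taking $h=\rho^{1/4}$ or $h=1$ and combining with Theorem~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:three}
We have $\alpha_3(\rho)=\Theta(\rho^{1/4})$. Moreover, $\alpha^*$ is bounded over the three-agent instances with at most $k$ cost values per agent if and only if $k\le4$.
\end{corollary}

Our value of $C$ is large and has not been optimized. It cannot be $1$, since \citet[Section~3]{Teh2026} gives a three-agent instance with four values per agent and no TEF1 allocation.

The proof has two parts. First we set aside chores that lie below some agent's clearance, and assign the others safely so that no cycle forms among agents who envy one another by a full level. Usually, some three chores can be made the most recent chores of the three agents in all six ways. We may then forget the past and apply induction. Otherwise we raise one agent's clearance to $3$ and finish with at most two further assignments.

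Second, we assign the chores that were set aside. If there are many of them, three have the same vector of levels. Acyclicity lets us give one of these to each agent without losing safety. Afterwards this vector is below everyone's clearance, and its later copies can be dealt cyclically. Appendix~\ref{app:three} contains both parts.

\section{Any Number of Agents}
\label{sec:general}

\subsection{A Cube-Root Guarantee}

\begin{theorem}\label{thm:general}
Every $n$-agent instance with three levels of width $h$ admits an $\alpha$-TEF1 allocation with
$\alpha=\bigl(2n+2+3\log_{3/2}(3n^2)\bigr)h$.
It can be computed in polynomial time. In particular, $\alpha_n(\rho)=O(n\rho^{1/3})$.
\end{theorem}

Waiting for $n$ chores with the same vector of levels would cost a factor exponential in $n$. Instead, we make progress with every chore that exceeds some agent's clearance. Each level has its own mechanism. The first $n$ chores are assigned by an optimal matching, which gives everyone clearance at least $1$. To reach clearance $2$, a group of agents collects chores in a pool, and its members choose from the pool only when it is large enough. To reach clearance $3$, chores are assigned one at a time. The delayed choice guarantees that this last step always has a recipient. Appendix~\ref{app:general} gives the algorithm and its analysis.

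\subsection{The Value of Foresight}

The matching and the pools both use information about later chores. Some such information is necessary, because the two-agent bound recalled in the introduction extends to every $n$.

\begin{proposition}\label{prop:online}
For every $n\ge2$, every deterministic online algorithm has temporal EF1 factor at least $\sqrt\rho$ on some instance with costs in $[1,\rho]$.
\end{proposition}

\begin{proof}
The first chore costs $\sqrt\rho$ to everyone; let $a$ receive it. The next $n$ chores cost $\rho$ to everyone, except that the second chore costs $1$ to $a$. The first $n$ chores must have distinct recipients, or the factor is infinite. If $a$ receives the last chore, she has residual $\sqrt\rho$ and values some other bundle at $1$. Any other recipient has residual $\rho$ and values the bundle of $a$ at $\sqrt\rho$.
\end{proof}

\section{Conclusion}

We have measured how widely costs must vary before temporal fairness for chores breaks down. With three agents, forcing a factor $\alpha$ takes a cost ratio of order $\alpha^4$, and forcing an unbounded factor takes five cost values. For each fixed $n\ge4$, a ratio of order $\alpha^4$ suffices and a ratio of order $\alpha^3$ is necessary.

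Two questions are left open. Does Theorem~\ref{thm:three} extend to every fixed $n$, so that the exponent is always $1/4$? Can the factor $n$ in Theorem~\ref{thm:general} be replaced by a constant?

\appendix

\section{Omitted Proofs from Section~\ref{sec:lower}}
\label{app:lower}

We use the instance of Table~\ref{tab:lower}. As long as all prefixes are safe, the first $n$ chores have distinct recipients, because an agent with two chores and clearance $0$ violates safety.

For every agent other than $u$, each late chore has a higher level than each early chore. For $u$, this is true of the late chores other than $g$. Safety therefore implies the following.
\begin{itemize}
\item[(L)] An agent other than $u$ can receive a second late chore, and $u$ can receive a second late chore different from $g$, only if every other agent already holds a late chore. There are $n+1$ late chores, so this cannot happen before $s$.
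\end{itemize}

A \emph{deadlock} is a nonempty set $Z$ of agents in which each $i\in Z$ has $\lambda_{ii}=5$ and $\lambda_{ij}\le4$ for some other $j\in Z$.

\begin{lemma}\label{lem:deadlock}
If all prefixes through $s$ are safe, then there is a deadlock after $s$.
\end{lemma}

\begin{proof}
Let $F$ and $G$ be the recipients of $f$ and $g$.

\paragraph{The pair $(F,G)$ is not $(v,u)$.}
The recipient of $b$ already holds her unique level-$1$ chore. Otherwise her clearance would be $1$, with both of her chores above it. So either $u$ or $v$ holds $\{x,b\}$, or a member of $W$ holds $\{y,b\}$.

Suppose that $F=v$ and $G=u$. If $v$ held $y$ or $b$, another agent would hold just a copy of $z$ when $f$ arrives. Then $\kappa_v\le2$, and receiving $f$ would be unsafe. So $v$ holds neither $y$ nor $b$.

If $u$ holds $\{x,b\}$, then a member of $W$ holds just $y$. Hence $\kappa_u\le2$, and receiving $g$ is unsafe. Otherwise a member of $W$ holds $\{y,b\}$, so $\kappa_u\le3$ when $g$ arrives. Thus $u$ holds no copy of $z$, and her first chore is $x$. But then $v$ held $z$ and $f$ while $\kappa_v=1$, a contradiction.

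\paragraph{The agents $F$ and $G$ are distinct.}
By (L), only $u$ could receive both chores. In that case one of $x,y$ belongs to another agent, whose bundle is contained in $\{x,y,b\}$. So $\kappa_u\le3$, and holding $f$ and $g$ is unsafe.

\paragraph{The remaining cases.}
If $(F,G)=(u,v)$, then $\{u,v\}$ is a deadlock after $g$. Every further chore has level $5$ for both, so neither can safely receive one. In all other cases, $F$ or $G$ belongs to $W$.

Suppose that $G=u$, so $F\in W$. If $v$ receives a copy of $r$, then just before $s$ we have $\lambda_{vv}=\lambda_{FF}=5$, $\lambda_{vF}=4$, and $\lambda_{Fv}=3$. Neither $v$ nor $F$ can safely receive $s$, so $\{v,F\}$ is a deadlock. If $v$ receives no copy of $r$, she must receive $s$. Indeed, otherwise she holds no late chore, and (L) forces the $n-1$ chores after $g$ to have distinct recipients among the $n-2$ agents other than $v$ and $F$. Again $\{v,F\}$ is a deadlock.

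Suppose finally that $G\ne u$. By (L), at most $n-3$ copies of $r$ go to $W$. So some $i\in\{u,v\}$ receives one. Also by (L), $i\notin\{F,G\}$, and each of $F,G,i$ holds exactly one late chore just before $s$. If $F=v$, then $i=u$ and $G\in W$, and we put $Z=\{u,G\}$. Otherwise put $Z=\{F,G,i\}$. Every member of $Z$ owns a chore of level $5$. Moreover:
\begin{itemize}
\item if $v\in Z$, then $F\in Z\setminus\{v\}$ and $\lambda_{vF}=4$;
\item if $u\in Z$, then $G\in Z\setminus\{u\}$ and $\lambda_{uG}=4$;
\item if $w\in Z\cap W$, then $\lambda_{wi}=3$.
\end{itemize}
So $Z$ is a deadlock, and none of its members can safely receive $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an allocation. While the prefixes are safe, a bundle has at most five chores outside the tail: one of the first $n$, the chores $b,g,s$, and by (L) one more late chore.

Suppose that some prefix through $s$ is unsafe, and take the first. Its last recipient $i$ has two chores of level above $\lambda_{ij}$ for some $j\ne i$. Her residual is at least $\eta^{\lambda_{ij}}$, whereas $d_i(A_j)\le5\eta^{\lambda_{ij}-1}$. The factor is at least $\eta/5$.

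Otherwise Lemma~\ref{lem:deadlock} gives a deadlock $Z$. If some member of $Z$ receives a tail chore, the first to do so has residual at least $\eta^4$ and values the bundle of another member at most $5\eta^3$. If no member does, some other agent receives at least $\eta+1$ tail chores. Her final residual is at least $\eta^5$, and she values each bundle in $Z$ at most $5\eta^4$. In both cases the factor is at least $\eta/5$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:three}}
\label{app:three}

Throughout this appendix there are three agents and four levels. We append infinitely many chores of level $4$ for everyone, and discard them at the end. A chore is \emph{ordinary} if some agent gives it a level below $4$.

\subsection{Plans}

Agent $i$ \emph{waits for} $j$ if $\lambda_{ij}<\lambda_{ii}$. She is \emph{free} if she waits for nobody, that is, if $\lambda_{ii}\le\kappa_i$. A free agent stays free at least until she receives another chore.

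A \emph{plan} gives the first three chores to distinct agents. It then either gives each later chore $c$ to a free agent or \emph{skips} it. Skipping is allowed only if $\ell_i(c)\le\kappa_i$ for some $i$. Skipped chores are ignored when computing $\lambda$ and $\kappa$.

A plan \emph{succeeds} if it reaches a state in which some agent has clearance $4$ and the other two do not both wait for each other. It then skips all remaining chores. The waiting relation is acyclic in that state. It is also acyclic at every earlier time, because the agents on a cycle are not free, so they receive nothing and the cycle persists.

\begin{lemma}\label{lem:finish}
Name the agents $a,i,j$. Suppose that a plan has reached a state, in round three or later, with $\kappa_a\ge3$ and $i$ free. The plan can be completed successfully if one of the following holds.
\begin{itemize}
\item[\rm(E1)] Agent $j$ is free.
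\item[\rm(E2)] Agent $j$ does not wait for $a$, we have $\lambda_{jj}\le\kappa_j+1$, and at least one of $\kappa_i\ge3$, $\kappa_j\ge3$, $\lambda_{ij}=4$ holds.
\item[\rm(E3)] We have $\kappa_j\ge3$, and $a$ and $j$ do not both wait for each other.
\end{itemize}
\end{lemma}

\begin{proof}
For (E1), take the next two chores of level $4$ for $a$, skipping the others. Give $i$ the one whose level is lower for her, and give $j$ the other. Then $\kappa_a=4$, and $i$ does not wait for $j$.

For (E2), call a chore heavy if its level is at least $\min\{\kappa_p+1,4\}$ for every agent $p$. Other chores can be skipped. Give the next heavy chore to $i$. Now $\lambda_{ji}\ge\lambda_{jj}$, so $j$ is free. Give her the next heavy chore. Then $\kappa_a=4$, and $\lambda_{ij}=4$ or $\lambda_{ji}=4$.

For (E3), exchange $a$ and $j$ if necessary so that $j$ does not wait for $a$, and apply (E2).
\end{proof}

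\subsection{A Successful Plan Always Exists}

\begin{proposition}\label{prop:plan}
Every three-agent list with four levels, padded as above, has a successful plan.
\end{proposition}

\begin{proof}
We use induction on the number of ordinary chores.

\paragraph{Restarting.}
Let $e_1,e_2,e_3$ be three chores, the last of which arrives in round $t$, and suppose that some other chore before round $t$ is ordinary. Suppose also that each of the six bijections between these chores and the agents is realized by a plan for the first $t$ rounds, in the sense that each agent's most recent chore is the one matched to her. We then say that we can \emph{restart} with $e_1,e_2,e_3$.

In this situation a successful plan exists. By induction, the shorter list $e_1,e_2,e_3,c_{t+1},\dots$ has one. Realize its initial bijection in the first $t$ rounds and copy its later decisions. Each $\lambda_{ij}$ is at least as large as in the shorter list. Each additional chore of an agent has level at most her clearance, since she was free when she received her chore among $e_1,e_2,e_3$. So every waiting pair is also a waiting pair in the shorter list. Hence the copied decisions are allowed and succeed. Every restart below omits a chore that has level $1$ for some agent.

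In particular, whenever all three agents are free, we can restart with the next three chores.

\paragraph{Normalization.}
Let $\mu_i$ be the lowest level for $i$ among the first three chores. If some $\mu_i=4$, give another agent her lowest chore among the three. She is free and $\kappa_i=4$, so the plan succeeds. This covers the base case.

Otherwise, every plan has $\kappa_i\ge\mu_i$ from round three on. So we may delete each later chore with $\ell_i(c)\le\mu_i$ for some $i$, as it can be skipped. We then rename level $\mu_i$ as $1$, which changes no comparison. Now all later chores have level at least $2$ for everyone. Let $L_i\ne\varnothing$ be the set of level-$1$ chores of $i$. From round three on, an agent who holds only a chore of $L_i$ is free.

If the sets $L_i$ have a common element, its owner can take $c_4$, and we restart with $c_4$ and the other two initial chores. If they have distinct representatives, all agents can be made free. If they are $\{x\},\{y\},\{x,y\}$, then any two agents can be made free by giving them $x$ and $y$. We restart with the third initial chore, $c_4$, and $c_5$.

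By Hall's theorem, the only remaining case is
\[
 L_u=L_v=\{x\},\qquad x\notin L_w
\]
for some naming $u,v,w$ of the agents. All plans below give $x$ to $u$ or $v$, and its owner has clearance at least $2$ from round three on. So we may also delete every later chore of level $2$ for both $u$ and $v$. Call the other initial chores $y$ and $z$, with $y\in L_w$. Let $b$ and $f$ be the fourth and fifth chores.

\paragraph{Two more restarts.}
\begin{itemize}
\item[(R1)] Suppose that $\ell_u(y)=\ell_v(y)=2$. We restart with $z,b,f$. If $w$ is to receive $b$ or $f$, she starts with $y$, and the recipient of the other one starts with $x$. Otherwise the recipient of $b$ starts with $x$. The recipient of $f$ starts with $y$ and is free once $b$ is assigned.
\item[(R2)] Suppose that $\ell_v(z)=2$, and that either $\ell_u(z)=2$, or $\ell_u(y)=2$ and $z\in L_w$. We restart with $c_4,c_5,c_6$. Whichever of $u,v$ is to receive the earlier chore starts with $x$. The other starts with the level-$2$ chore just named for her, and is free once the first has moved. Agent $w$ starts with the remaining chore, which is in $L_w$.
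\end{itemize}
If (R1) does not apply, we may assume by symmetry that $\ell_v(y)\ge3$. We also assume that (R2) does not apply.

Write a state as $(A_u\mid A_v\mid A_w)$. Plans for the first four rounds reach each of
\[
 (xb\mid z\mid y),\quad (z\mid xb\mid y),\quad (y\mid xb\mid z),\quad (x\mid z\mid yb),\quad (z\mid x\mid yb).
\]
We call the first two the \emph{basic states}. In both, $w$ is free and $\kappa_u,\kappa_v\ge2$.

\paragraph{Case 1: $\ell_v(z)\ge3$ and $\ell_v(b)\ge3$.}
Let $S$ be the basic state in which $u$ holds whichever of $z,b$ is lower for her. In $S$, agent $u$ does not wait for $v$, and $\kappa_v\ge3$. If $u$ is free, (E1) applies. So assume that $\ell_u(z),\ell_u(b)>\ell_u(y)\ge2$.

Let $g$ be the first chore after $b$ with $\ell_u(g)\ge3$ and $\ell_v(g)=4$. The chores between $b$ and $g$ can be skipped whenever $\kappa_u\ge2$ and $\kappa_v\ge3$. Let $P$ consist of $z,b,g$, together with $f$ if $\ell_u(f)\ge3$. Choose $e\in P$ of lowest level for $w$.
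\begin{itemize}
\item If $e\in\{f,g\}$, start from $S$ and give $e$ to $w$. Then $\kappa_u,\kappa_v\ge3$, agent $w$ is free, and $u$ does not wait for $v$. Apply (E3).
\item If $e=z$, start from $(y\mid xb\mid z)$, where $\kappa_u,\kappa_v\ge3$ and $u$ is free. Give $g$ to $u$. Then $w$ is free and $\lambda_{vu}=4$. Apply (E3).
\item If $e=b$, $\ell_u(f)\ge3$, and $\ell_v(f)\le3$, go to $(z\mid xf\mid yb)$. Here $\kappa_u\ge3$, and both $v$ and $w$ are free. Apply (E1).
\item Otherwise $e=b$, and either $f=g$ or $\ell_u(f)=2$. In both cases $\ell_v(f)\ge3$. Go to $(xf\mid z\mid yb)$, where $\kappa_u,\kappa_v\ge3$. If $f\ne g$, then $u$ is still free, and we give her $g$. Now $w$ is free and $\lambda_{vu}=4$. Apply (E3).
\end{itemize}

\paragraph{Case 2: $\ell_v(q)=2$ for some $q\in\{z,b\}$.}
Let $p$ be the other of $z,b$. We have $\ell_u(q)\ge3$, by the deletion above if $q=b$, and by (R2) if $q=z$. Let $S$ be the basic state in which $u$ holds $p$ and $v$ holds $q$. Both $v$ and $w$ are free in $S$. If $\ell_u(p)=2$, all agents are free and we restart. If $\ell_u(y)\ge3$, then $\kappa_u\ge3$ and (E1) applies. So assume that $\ell_u(p)\ge3$ and $\ell_u(y)=2$. Since (R2) does not apply, $\ell_w(q)\ge2$.

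Now let $g$ be the first chore after $b$ with $\ell_u(g)\ge3$. The chores in between can be skipped whenever $\kappa_u\ge2$. We can therefore reach
\[
 S_z=(yg\mid xb\mid z),\qquad S_b=(xg\mid z\mid yb),\qquad S_g=\text{$S$ with $g$ given to $w$}.
\]
In each of these states, $z,b,g$ have distinct owners, so $\kappa_u\ge3$ and $\kappa_v\ge2$. Agent $w$ holds $e$ in $S_e$, and she is free there if $e$ is lowest for her among $z,b,g$. Agent $v$ holds $q$ and is free in $S_p$ and $S_g$. She is also free in $S_q$ if $\ell_v(p)=2$. Hence (E1) applies unless
\[
 \ell_w(p),\ \ell_w(g)>\ell_w(q)\ge2\qquad\text{and}\qquad \ell_v(p)\ge3.
\]
Assume these inequalities. Then $\kappa_w\ge2$ and $\lambda_{wu}\ge3$ in all three states. Four possibilities remain.
\begin{itemize}
\item If $\ell_w(g)=3$, use $S_g$, where $\kappa_v\ge3$ because of $p$ and $y$. Apply (E2) with $(a,i,j)=(u,v,w)$.
\item If $\ell_w(p)=3$ and $\ell_v(p)=4$, use $S_p$, where $\lambda_{vw}=4$. Apply (E2) with $(a,i,j)=(u,v,w)$.
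\item If $\ell_w(p)=\ell_v(p)=3$, then $q$ has level $2$ for both $v$ and $w$. Use $S_z$, where $\lambda_{vu}\ge3$ because of $y$. The owner $i$ of $q$ is free and has clearance $3$. The owner $j$ of $p$ has $\lambda_{jj}=3=\kappa_j+1$ and does not wait for $u$. Apply (E2) with $a=u$.
\item If $\ell_w(p)=\ell_w(g)=4$, use $S_q$ when $\ell_u(g)\le\ell_u(p)$. Otherwise start from $S$ and give $g$ to $v$. Either way $\kappa_w=4$ and $u$ does not wait for $v$, so the plan has succeeded.\qedhere
\end{itemize}
\end{proof}

Each step of this proof scans the list, inspects a bounded number of appended chores, and makes at most one recursive call. So a successful plan can be found in polynomial time.

\subsection{From a Plan to an Allocation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take a successful plan and restrict it to the original $m$ chores. If it assigns a chore that changes none of the nine numbers $\lambda_{ij}$, skip that chore instead. This is allowed because its recipient was free. The plan now assigns at most $36$ chores. We call these \emph{planned} and keep their recipients.

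The \emph{type} of a chore is its vector of three levels; there are at most $64$ types. We scan the list with a set of \emph{released} types and a buffer, both initially empty. The buffer is only a device for choosing recipients and does not change any arrival time.
\begin{itemize}
\item Skipped chores of a released type are dealt cyclically, separately for each type.
\item A skipped chore of any other type enters the buffer. Once the buffer has three chores of one type, order the agents so that, in the plan, nobody waits for a later agent. Give them the three chores in this order, release the type, and flush the buffer.
\item The buffer is also flushed before each planned chore and at the end.
\end{itemize}
To flush the buffer, give each remaining chore $c$ in it to an agent $i$ with $\ell_i(c)\le\kappa_i$ in the plan. The state of the plan does not change while a chore is in the buffer.

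The buffer never has more than $129$ chores and is flushed at most $64+36+1=101$ times. So at most $K=36+101\cdot129$ chores are not dealt cyclically.

We claim that every prefix of the resulting allocation is safe. Fix a prefix and an agent $i$, and let $\kappa$ be her clearance in that prefix. It is at least her clearance in the plan. Hence her flushed chores, and all her planned chores except the latest one $c$, have level at most $\kappa$. So do the chores of any type whose triple has fully arrived, since everyone then holds that type. The only other chore that she can hold is a member $c'$ of the single triple that has partly arrived. In that case each other agent either holds a chore of the same type already, or is not waited for by $i$ in the plan. So $\kappa\ge\min\{\ell_i(c),\ell_i(c')\}$, which proves the claim.

Now fix $j\ne i$, and remove the chore of $i$ above level $\kappa$, if there is one. All but at most $64$ of her cyclically dealt chores can be matched to distinct chores of the same type in $A_j$. The matched chores cost her at most $h\,d_i(A_j)$ in total. She has at most $K+64$ other chores, and \eqref{eq:clear} applies to each. Therefore $R_i\le(K+65)h\,d_i(A_j)$.
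\end{proof}

\section{Omitted Proofs from Section~\ref{sec:general}}
\label{app:general}

There are now $n$ agents and three levels. We assume $m\ge n$, since otherwise the chores can go to distinct agents.

\subsection{Balancing Routine Chores}

\begin{lemma}\label{lem:balance}
Let $L=\log_{3/2}(3n^2)$. Any list of chores can be allocated in polynomial time so that $N_{ii}^\ell\le2N_{ij}^\ell+L$ for all $i\ne j$ and all levels $\ell$ after every round. Here $N_{ij}^\ell$ counts the chores of $j$ that have level $\ell$ for $i$.
\end{lemma}

\begin{proof}
Give each chore to an agent who minimizes
$\Phi=\sum_{i\ne j}\sum_{\ell}(3/2)^{N_{ii}^\ell-2N_{ij}^\ell}$.
Under a uniformly random recipient, each term is either unchanged or multiplied in expectation by $1+\frac1n\bigl(\frac32+\frac49-2\bigr)<1$. So $\Phi$ never increases, and every term stays below $3n^2$.
\end{proof}

\subsection{The Algorithm}

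Assign the first $n$ chores to distinct agents. Do so by a matching that minimizes the number of agents receiving a chore of level $3$ and, subject to this, the number receiving a chore of level $2$.

The algorithm then scans the remaining chores. The numbers $\lambda_{ij}$ and $\kappa_i$ refer to the chores whose recipients it has already named. Each agent has a \emph{rank} $r_i$, initially $1$. There is also a collection of \emph{groups} $(B,P)$, initially empty. Here $B$ is a set of agents and the \emph{pool} $P$ is a set of chores that have arrived but have no recipient yet. We maintain two invariants.
\begin{itemize}
\item[(I1)] Every agent has $r_i\le\kappa_i$.
\item[(I2)] The sets $B$ are disjoint and consist of agents of rank $1$. In each group, $|P|\le|B|$, each chore of $P$ has level at least $2$ for each member of $B$, and $\lambda_{ij}\ge2$ for all $i\in B$ and $j\notin B$.
\end{itemize}
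Let $D$ be the directed graph on the agents with an arc $i\to j$ whenever $j\ne i$ and $\lambda_{ij}=r_i$.

To process a chore $c$, put $U=\{i:\ell_i(c)>r_i\}$ and use the first rule that applies.
\begin{enumerate}
\item If $U=\varnothing$, declare $c$ \emph{routine} and set it aside.
\item If $\lambda_{ij}<\ell_i(c)$ for some $i\in U$ and $j\notin U$, give $c$ to such an agent $j$.
\item If some group meets $U$, let $(B,P)$ be the oldest one that does, and put $T=B\cap U$.
 \begin{enumerate}
 \item If $|T|>|P|$, replace $B$ by $T$ and add $c$ to $P$. The group keeps its age.
 \item Otherwise each member of $T$ in turn takes from $P$ a chore of lowest level for her. These agents leave $B$ and get rank $2$. Process $c$ again.
 \end{enumerate}
\item Otherwise choose a strongly connected component $S\subseteq U$ of $D$ with no outgoing arc.
 \begin{enumerate}
 \item If $S=\{i\}$, increase $r_i$ by one and process $c$ again.
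 \item Otherwise, if all members of $S$ have rank $1$, create the group $(S,\{c\})$.
 \item Otherwise give $c$ to a member $i$ of $S$ with $r_i=2$ and $\lambda_{ii}\le2$.
 \end{enumerate}
\end{enumerate}
At the end, give the chores left in each pool to distinct members of its group. Allocate the routine chores, as a separate list, by Lemma~\ref{lem:balance}. Each repeated processing of a chore follows an increase in some rank, so the running time is polynomial.

\subsection{The Rules Are Well Defined}

Whenever Rule~3 or~4 is used, Rule~2 has failed, so
\begin{equation}\label{eq:closed}
 \lambda_{ij}\ge\ell_i(c)>r_i\qquad\text{for all $i\in U$ and $j\notin U$.}
\end{equation}
Thus no arc leaves $U$, and the component $S$ in Rule~4 exists.

We check the invariants. In Rule~3, (I2) and \eqref{eq:closed} give $\lambda_{ij}\ge2$ for all $i\in T$ and $j\notin T$. So Rule~3(a) preserves (I2). After the choices in Rule~3(b), each member of $T$ holds a chore of level at least $2$ for every member of the old set $B$. This gives (I1) for $T$ and (I2) for $B\setminus T$. In Rule~4, the set $S$ meets no group and has no outgoing arc. So Rules~4(a) and~4(b) preserve both invariants. Assigning a chore only increases $\lambda$, so the other rules do too.

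\begin{lemma}\label{lem:first}
In Rule~4(b), the first chore of each member of $S$ has level $1$ for her. In Rule~4(c), it has level at most $2$.
\end{lemma}

\begin{proof}
Each member of $S$ lies on a cycle of $D$ inside $S$. Along an arc $i\to j$, the first chore of $j$ has level at most $r_i$ for $i$. These ranks are $1$ in Rule~4(b), and at most $2$ in Rule~4(c) because $S\subseteq U$. If the claim failed for some member, rotating the first chores along a cycle through her would improve the initial matching.
\end{proof}

\begin{lemma}\label{lem:recipient}
Rule~4(c) always has a recipient.
\end{lemma}

\begin{proof}
Suppose not. Then $S$ has members of rank $2$, and each such member $j$ owns a chore $e_j$ of level $3$ for her. It is not her first chore, by Lemma~\ref{lem:first}. It did not come from Rule~2, which gives her only chores of level at most her rank. So she obtained it by Rule~3(b) or~4(c). Define the \emph{date} of $e_j$ as the creation time of the group in the first case, and as the time of the assignment in the second.

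Choose such a member $w$ for whom $e=e_w$ has the latest date. Ties occur only within one group; among these, take the member who chose last. Let $\tau$ be the moment when $e$ entered a pool or was assigned by Rule~4(c), and let $U'$ be the set $U$ at that moment. All the dates above are at most $\tau$. We claim that, with the current ranks,
\begin{equation}\label{eq:spread}
 \ell_i(e)>r_i\qquad\text{for every }i\in S.
\end{equation}
This holds for $w$. Since $S$ is strongly connected, it suffices to pass from $i$ to $j\ne w$ along an arc $i\to j$ of $S$.

Ranks and the numbers $\lambda_{ij}$ never decrease. So $i\in U'$, and $\lambda_{ij}<\ell_i(e)$ held at time $\tau$. By \eqref{eq:closed}, $j\in U'$. If the rank of $j$ has not changed since $\tau$, this proves \eqref{eq:spread} for $j$.

Otherwise $j$ had rank $1$ at time $\tau$ and has rank $2$ now. The date of $e_j$ is at most $\tau$, and Rule~4(c) serves only agents of rank $2$. So $j$ took $e_j$ after $\tau$, from a group created no later than $\tau$. Groups never gain members, so $j$ belonged to this group at time $\tau$. Hence the group either was created with $e$ or met $U'$. In both cases, $e$ entered the pool of a group at least as old. By the choice of $w$, it is the same group, and $j$ chose before $w$. Thus $e$ was available when $j$ chose $e_j$ as a chore of lowest level. It follows that $\ell_j(e)=3>r_j$, proving \eqref{eq:spread}.

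Finally, take an arc $i\to w$ in $S$. Since $w$ owns $e$, we get $\lambda_{iw}\ge\ell_i(e)>r_i$. This contradicts the definition of an arc.
\end{proof}

\subsection{The Fairness Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The first $n$ prefixes have zero residuals. Fix $t>n$ and distinct agents $i,j$. Let $A^t$ be the prefix of the final allocation, and let $r$ be the rank of $i$ after $c_t$ has been processed. Every chore assigned by then belongs to $A^t$. So (I1) and \eqref{eq:clear} show that each chore of level at most $r$ costs $i$ at most $h\,d_i(A_j^t)$.

Agent $i$ receives at most $2(n-1)$ chores by Rule~2, since each increases $\lambda_{i'i}$ for some $i'\ne i$. Those in $A_i^t$ have level at most $r$, as do all routine chores up to round $t$. She receives at most three other chores: her first chore, one chore from a pool, and one chore by Rule~4(c). Indeed, choosing from a pool raises her rank above $1$, and Rule~4(c) raises $\lambda_{ii}$ to $3$.

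At most one chore in $A_i^t$ has level above $r$. To see this, suppose first that she has received a chore by Rule~4(c) by round $t$. At that moment she had rank $2$ and all her other chores had level at most $2$, and she is given no pool chore afterwards. Suppose instead that she has not. If she ever gets a pool chore, her first chore has level $1$ by Lemma~\ref{lem:first}. So again at most one chore is above level $r$.

Remove that chore, or her first chore if there is none. At most $2n$ non-routine chores remain, and they cost at most $2nh\,d_i(A_j^t)$. Next consider her routine chores of a level $\ell\le r$. By Lemma~\ref{lem:balance}, all but at most $L$ of them can be charged to chores of level $\ell$ in $A_j^t$, with at most two charged to each. Over all levels, the charged chores cost at most $2h\,d_i(A_j^t)$ and the others at most $3Lh\,d_i(A_j^t)$. Therefore
\[
 R_i(A^t)\le(2n+2+3L)\,h\,d_i(A_j^t).\qedhere
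\]
\end{proof}

\end{document}
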